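\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=30mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\aug}{\mathrm{aug}}

\begin{document}

\title{A short proof of coverage for benchmark intervals under spatial confounding in additive risk models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When spatial adjustment leaves some confounding behind, an observed benchmark covariate can be used to bound the remaining bias in an exposure effect. Pan (2026) turns this bound into a confidence interval by projecting a joint confidence ellipse, and shows that the interval covers the identification set asymptotically. We give a short, self-contained proof of that theorem. One variance inequality for quadratic forms controls the regression weights, gives asymptotic normality and shows that the spatial variance estimator is consistent. Coverage then follows from two scalar tail probabilities. The argument needs no sub-Gaussian maximal inequality, second-order kernel approximation, bivariate limit or matrix inversion. It also gives a sharper conclusion, in that a nominal $90\%$ interval has asymptotic coverage of at least $96.8\%$. We make explicit two conventions that the original assumptions leave implicit, and show that the theorem fails without either one.
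\end{abstract}

\noindent{\small Key words. Local dependence, Partial identification, Quadratic form, Sensitivity analysis, Spatial confounding.}

\section{Introduction}\label{sec:intro}

In the additive Poisson risk model of \citet{Best2000}, an unmeasured spatial field can bias the exposure coefficient even after adjustment for a rich dictionary of smooth functions. \citet{Pan2026} bounds this bias by a multiple of the shift that occurs when an observed benchmark covariate joins the dictionary. The main inferential result of that paper, its Theorem~2, says that a closed-form interval covers the resulting identification set with asymptotic probability at least $1-\alpha$, whether or not the shift vanishes.

The original route passes through Proposition~2 of the same paper. It establishes the order of two information quantities, a sub-Gaussian bound on the largest regression weight, a second-order error bound for a Gaussian kernel basis, and a convergence rate for the residuals. These lead to a bivariate normal limit, consistency of a covariance matrix and a chi-squared limit, after which the confidence ellipse is projected. The details are in a supplement that we have not seen, so we compare our argument with the steps stated in the article. We know of no other proof.

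Our tools come from three lines of earlier work. The first covers a union of bounds by a union of confidence intervals, with no correction for multiplicity. This is the intersection--union principle of \citet{Berger1982}, used for sensitivity analysis by \citet{Conley2012} and \citet{Rambachan2023} and refined by \citet{Bei2023}. The second proves normal limits under dependence through a differential equation for the characteristic function \citep{Tikhomirov1980,Bolthausen1982}, following \citet{Stein1972}. The third treats variance estimators as quadratic forms. It includes the moment bounds of \citet{Whittle1960}, the spatial estimator of \citet{Conley1999}, and the analysis of regression with many covariates by \citet{Cattaneo2018}. None of these devices is new here. We combine them to shorten the proof in three ways.

First, we dispense with the ellipse. Given the design, each endpoint of the identification set is the mean of one linear statistic, so a scalar limit theorem suffices. No condition on the joint covariance matrix is then required.

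Second, we measure the variance estimator in Frobenius norm. Fourth moments of the weights then replace their maximum. The only fact needed about kernel approximation is that a Lipschitz function vanishing at the knots is small between them.

Third, one counting inequality serves for the design, the normal limit and the variance estimator. The proof quotes no central limit theorem, concentration inequality or approximation theorem.

Section~\ref{sec:setup} defines the interval, and Section~\ref{sec:main} states the conditions and results. Section~\ref{sec:examples}, which is not part of the proof, shows why two implicit conventions must be spelled out. Section~\ref{sec:disc} draws some consequences. All proofs are in the Supplementary Material at the end of this paper.

\section{Problem Setup and Benchmark Interval}\label{sec:setup}

Unit $j\in\{1,\dots,n\}$ has a centroid $s_j$ in a bounded domain $D\subset\mathbb R^2$, an offset $o_j>0$ and a count $Y_j$. With $W=\operatorname{diag}(o_1,\dots,o_n)$, the model is
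\[
Y=\mu+\epsilon,\qquad \mu=W(H\beta_H+\beta x+f),\qquad \E(\epsilon\mid\mathcal D)=0 .
\]
Here $x$ is the exposure, $H$ holds known covariates, and $f$ denotes both the confounding field and its vector of values at the centroids. The baseline dictionary is $Z=[H,F]$, where $F$ is a spatial basis. The benchmark $V$ has a fixed number of columns, and $Z_\aug=[Z,V]$. The design $\mathcal D$ consists of $x$, $V$ and $f$, together with the nonrandom centroids, offsets and baseline dictionary.

Write $P_B=B(B\T WB)^+B\T W$ for the weighted projection onto the columns of $B$, and put $\Pi=I-P_Z$. The exposure residuals $r=\Pi x$ and $r_a=(I-P_{Z_\aug})x$ are taken to be nonzero, and they define
\[
c=\frac{r}{r\T Wr},\qquad c_a=\frac{r_a}{r_a\T Wr_a},\qquad
\hat\beta_\aug=c_a\T Y,\qquad \hat d=(c-c_a)\T Y .
\]
Given $\mathcal D$, the pair $\hat T=(\hat\beta_\aug,\hat d)\T$ has mean $T=(\theta_a,d_0)\T$ and covariance matrix $\Omega_n$. For $\Gamma\ge0$, the identification set is $\Theta_\Gamma=[\theta_a-\Gamma|d_0|,\ \theta_a+\Gamma|d_0|]$.

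\begin{assumption}\label{ass:bias}
The remaining bias obeys $|\theta_a-\beta|\le\Gamma|d_0|$; equivalently, $\beta\in\Theta_\Gamma$.
\end{assumption}

Variances are estimated from the residuals of a larger regression. Let $\kappa(s,t)=\exp\{-\|s-t\|_2^2/(2\ell_0^2)\}$, with reproducing kernel Hilbert space $\mathcal H$, and let $F_{\mathrm{aux}}$ have entries $\kappa(s_j,t_l)$ for a set of knots $t_l$. Put $\mathcal A_n=[x,Z_\aug,F_{\mathrm{aux}}]$, $k_n=\operatorname{rank}(\mathcal A_n)$, $G=WP_{\mathcal A_n}W^{-1}$ and $\hat e=(I-G)Y$. The Bartlett estimate of the variance of $w\T Y$ is
\begin{equation}\label{eq:hac}
\hat v(w)=\sum_{j,k}w_jw_k\,\hat e_j\hat e_k\,(1-\Delta_{jk}/b_n)_+ ,
\end{equation}
where $\Delta_{jk}$ is the distance between units $j$ and $k$, and $b_n$ is a bandwidth. The estimate $\hat\Omega_n$ is the symmetric matrix with $u\T\hat\Omega_nu=\hat v\{u_1c_a+u_2(c-c_a)\}$ for $u\in\mathbb R^2$.

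For $s=\pm1$ let $w_s=c_a+s\Gamma(c-c_a)$. Then $w_s\T Y=\hat\beta_\aug+s\Gamma\hat d$ and $\hat v(w_s)=\hat\Omega_{aa}+\Gamma^2\hat\Omega_{dd}+2s\Gamma\hat\Omega_{ad}$. For $z>0$ define
\begin{equation}\label{eq:ci}
C_n(\Gamma;z)=\Big[\min_{s=\pm1}\big\{w_s\T Y-z\,\hat v(w_s)^{1/2}\big\},\ \max_{s=\pm1}\big\{w_s\T Y+z\,\hat v(w_s)^{1/2}\big\}\Big]
\end{equation}
when $\hat\Omega_n$ is positive definite, and $C_n(\Gamma;z)=\mathbb R$ otherwise. For $0<\alpha<1$, the interval of \citet{Pan2026} is $C_n(\Gamma)=C_n(\Gamma;z_*)$, where $z_*^2=\chi^2_{2,1-\alpha}=2\log(1/\alpha)$.

\section{Coverage from a Single Variance Inequality}\label{sec:main}

\subsection{Regularity Conditions}

Throughout, $C$ is a positive constant that does not depend on $n$ or on the realized design, and its value may change between occurrences. For a matrix, $\|\cdot\|_F$ and $\|\cdot\|_4$ are the $\ell^2$ and $\ell^4$ norms of its entries. The following is the part of Assumption~2 of \citet{Pan2026} that we use, written in formulas.

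\begin{assumption}\label{ass:reg}
(i) We have $\|f\|_{\mathcal H}\le C$ and $k_n\le Cn^{2/3}$, and each centroid is within Euclidean distance $Cn^{-1/3}$ of a knot.

(ii) We have $1/C\le o_j\le C$ and $\operatorname{rank}(Z)=o(n)$. For some vector $\pi$,
\[
[x-V\pi,\ V]=M+\Xi ,
\]
where the nonrandom matrix $M$ collects the smooth trends and the terms in the span of $Z$. The rows of the local variation $\Xi$ are independent and centered, with fourth moments at most $C$ and covariance matrices at least $I/C$.

(iii) Given $\mathcal D$, the errors have fourth moments at most $C$ and covariance matrix at least $I/C$, and two groups of errors are independent whenever all distances between the groups exceed a fixed range $\rho$. The bandwidth satisfies $b_n\to\infty$ and $b_n^2n^{-1/6}\to0$.
\end{assumption}

We have dropped the sub-Gaussian tails, the nondegeneracy of $(P_{Z_\aug}-P_Z)x$, both eigenvalue bounds on $n\Omega_n$, and the logarithm in the bandwidth condition.

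The original wording leaves two points open. One is the unit of distance, since the bandwidth diverges while $D$ stays bounded. We measure the range and the bandwidth in cell widths, so that $\Delta_{jk}=n^{1/2}\|s_j-s_k\|_2$ for a regular grid on the unit square. The only property we need is
\begin{equation}\label{eq:count}
\max_j\#\{k:\Delta_{jk}\le b\}\le Cb^2\qquad(b\ge1).
\end{equation}
The other is how much of the trend may survive once it has been projected out. We ask only that
\begin{equation}\label{eq:trend}
\|\Pi M\|_4^4=O(n^{7/6}).
\end{equation}
The left side is zero if the variation $\Pi(M+\Xi)$ retained after projection is centered. By Jensen's inequality it is $O(n)$ if that variation merely has bounded fourth moments. Section~\ref{sec:examples} shows that the original theorem is false if either convention is omitted.

\subsection{Quadratic Forms and Studentized Contrasts}

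Consider a symmetric, reflexive neighbor relation on $\{1,\dots,n\}$ in which every index has at most $N$ neighbors. Call a random vector $N$-dependent if two groups of its entries are independent whenever no index in one group is a neighbor of an index in the other. Independent entries have $N=1$. By \eqref{eq:count}, the errors are conditionally $N$-dependent with $N$ bounded.

\begin{lemma}\label{lem:quad}
Let $\xi\in\mathbb R^n$ be centered and $N$-dependent, with bounded fourth moments. For nonrandom matrices $B$ of compatible size,
\[
\E\|B\xi\|_2^2\le C\|B\|_F^2,\qquad \Var(\xi\T B\xi)\le C\|B\|_F^2 ,
\]
where $C$ depends only on $N$ and the moment bound.
\end{lemma}
\noindent Section~\ref{app:quad} proves this by counting nonzero covariances.

Applied to the local variation $\Xi$, the lemma shows that the regression weights are spread over many units. Let $\mathcal R$ be the column space of $\Pi[x,V]$. It contains $r$, and it contains $r_a$ because $r_a=\Pi r_a$ and $r_a$ is a combination of the columns of $[x,Z,V]$. Hence it contains every combination of $c$ and $c_a$.

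\begin{lemma}\label{lem:weights}
Under Assumption~\ref{ass:reg}(ii) and \eqref{eq:trend}, uniformly over nonzero $w\in\mathcal R$,
\begin{equation}\label{eq:spread}
\|w\|_4^4\big/\|w\|_2^4=O_p(n^{-5/6}).
\end{equation}
\end{lemma}
\noindent See Section~\ref{app:weights} for the proof.

This is the only use of \eqref{eq:trend} and of the model for $x$ and $V$. For $w=w_{\pm1}$, the maximum weight bound asserted by \citet{Pan2026} would give the stronger rate $O_p(n^{-1}\log n)$ in \eqref{eq:spread}. The rest of our argument therefore applies under any other reading of the original assumption that supports that bound.

Applied to the errors, Lemma~\ref{lem:quad} gives both the normal limit and consistency of \eqref{eq:hac}.

\begin{proposition}\label{prop:student}
Suppose that Assumption~\ref{ass:reg}(i) and (iii), the offset bounds and \eqref{eq:count} hold. Let $w\ne0$ be a function of the design that satisfies \eqref{eq:spread}, and put $\sigma^2=\Var(w\T\epsilon\mid\mathcal D)$. Then
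\[
w\T\epsilon/\sigma\Rightarrow\mathcal N(0,1),\qquad \hat v(w)/\sigma^2\to_p1 .
\]
\end{proposition}
\noindent See Section~\ref{app:student} for the proof.

\subsection{Coverage of the Identification Set}

The interval can miss $\Theta_\Gamma$ only by missing one of its two endpoints, and Proposition~\ref{prop:student} applies to each. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:reg}, with the conventions \eqref{eq:count} and \eqref{eq:trend}, for every $\Gamma\ge0$ and $z>0$,
\[
\liminf_{n\to\infty}\Pr\{\Theta_\Gamma\subseteq C_n(\Gamma;z)\}\ge1-2\Phi(-z).
\]
No restriction is placed on $d_0$. In particular, if Assumption~\ref{ass:bias} also holds, then
\[
\liminf_{n\to\infty}\Pr\{\beta\in C_n(\Gamma)\}\ \ge\ \liminf_{n\to\infty}\Pr\{\Theta_\Gamma\subseteq C_n(\Gamma)\}\ \ge\ 1-2\Phi(-z_*)\ >\ 1-\alpha .
\]
\end{theorem}
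\noindent The second display contains both conclusions of Theorem~2 of \citet{Pan2026}. Section~\ref{app:main} gives the proof.

\section{Counterexamples without the Two Conventions}\label{sec:examples}

In both examples the centroids form a regular grid on the unit square, $o_j=1$, $f=0$, $\beta=0$ and $\Gamma=0$, and the counts are independent Poisson variables with mean $1/2$. Let $Z_0$ consist of an intercept and a fixed set of distinct Gaussian kernels. Let $V$ and $\xi$ be independent standard normal vectors, independent of the counts.

\subsection{Distance Measured on the Scale of the Domain}

Take $Z=Z_0$ and $x=V+\xi$, but use $\Delta_{jk}=\|s_j-s_k\|_2$ in \eqref{eq:hac}. For $w\in\mathcal R$, the numbers $y_j=w_j\hat e_j$ sum to zero because $\mathcal A_n\T\hat e=0$. Once $b_n$ exceeds the diameter of $D$,
\[
\hat v(w)=b_n^{-1}y\T Ly,\qquad L_{jk}=\|s_j\|_2+\|s_k\|_2-\|s_j-s_k\|_2 .
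\]
For distinct nonzero points, $L$ is positive definite \citep{Schoenberg1937}. Its diagonal is bounded, and given $\mathcal D$ the vector $\hat e$ is centered with covariance at most $I/2$. Thus $\E\{\hat v(w)\mid\mathcal D\}\le C\|w\|_2^2/b_n$, and the estimated standard error is negligible beside the true one.

The rule $C_n=\mathbb R$ does not rescue coverage. If $\hat\Omega_n$ is singular, then $y=0$ for a nontrivial combination of $c$ and $c_a$. The estimator with distances in cell widths is then singular too, which has vanishing probability by \eqref{eq:joint} below. Since $\hat\beta_\aug$ is still asymptotically normal, the coverage of $C_n(0)$ tends to zero.

\subsection{A Smooth Trend Concentrated by Projection}

Now measure distance in cell widths. Let $g$ be a fixed kernel that belongs to every auxiliary basis and is not in the span of $Z_0$. Let $u$ be its residual on $Z_0$, scaled to unit length, so that $\max_j|u_j|=O(n^{-1/2})$. Let $\iota$ be the first coordinate vector and fix $0<\tau<1$. Add the known covariate $u-\tau\iota$ to $Z_0$ to form $Z$, and set $x=\tau^{-2}n^{1/2}u+V+\xi$. Up to the span of $Z$, the trend in $x$ is a bounded multiple of $g\in\mathcal H$. Direct projection gives
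\[
r_a=\frac{n^{1/2}(u+\iota/\tau)}{1+\tau^2}+\xi+O_p(1),\qquad r=r_a+V+O_p(1),
\]
with remainders in Euclidean norm. So $n\Omega_n$ has a positive definite limit, and the original conditions hold if they are read as allowing any smooth trend. However, \eqref{eq:trend} fails.

Since $\iota$ lies in the span of $\mathcal A_n$, we have $\hat e_1=0$. Setting the first entries of $r_a$ and $r$ to zero therefore leaves $\hat v$ unchanged. The resulting vectors $r_a'$ and $r'$ have $\|\cdot\|_4^4=O_p(n)$, and their Gram matrix divided by $n$ has a positive definite limit. Apply Proposition~\ref{prop:student} to their linear combinations. With probability tending to one, $\hat\Omega_n$ is positive definite and $\hat v(r_a)\le n$. Moreover, $n^{-1/2}(r_a')\T\epsilon$ has a centered normal limit with variance below one.

On the other hand $|\epsilon_1|\ge1/2$, so the first unit contributes at least $n^{1/2}/(4\tau)$ in absolute value to $r_a\T\epsilon$, with probability tending to one. The limiting coverage of $C_n(0)$ is thus at most $2\Phi\{z_*-1/(4\tau)\}$, which is arbitrarily small for small $\tau$.

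\section{Discussion and Conclusion}\label{sec:disc}

The scalar argument also recovers the joint limit theory. If $\Omega_n$ is nonsingular, apply Proposition~\ref{prop:student} to $w=[c_a,\,c-c_a]\,\Omega_n^{-1/2}u$ for fixed unit vectors $u\in\mathbb R^2$. The Cram\'er--Wold device and polarization give
\begin{equation}\label{eq:joint}
\Omega_n^{-1/2}(\hat T-T)\Rightarrow\mathcal N(0,I_2),\qquad \Omega_n^{-1/2}\hat\Omega_n\Omega_n^{-1/2}\to_pI_2 .
\end{equation}
The ellipse is therefore valid as well, and it remains useful when coverage is wanted for all $\Gamma$ at once. By \eqref{eq:joint}, the bound $1-2\Phi(-z)$ is attained at $\Gamma=0$.

For a given $\Gamma$, the ellipse is conservative. At $\alpha=0.1$ we have $z_*=2.146$ and $1-2\Phi(-z_*)=0.968$, close to the simulated set coverages of $0.972$ to $0.979$ in Table~2 of \citet{Pan2026}. Theorem~\ref{thm:main} shows that $z=1.645$ already gives level $0.9$, which cuts the sampling margin by $23\%$. Like the original theorem, ours requires $f\in\mathcal H$, so it does not cover confounding fields with jumps.

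\appendix
\section{Supplementary Material}

For any $B$, the matrix $W^{1/2}P_BW^{-1/2}$ is an orthogonal projection. The offset bounds therefore imply that $\Pi$, $P_{\mathcal A_n}$ and $G$ have bounded operator norms, and that $\|G\|_F\le Ck_n^{1/2}$.

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

It suffices to bound the operator norms of $\Cov(\xi)$ and of the $n^2\times n^2$ covariance matrix of the products $\xi_j\xi_k$. Both are symmetric with bounded entries, so it is enough to bound the number of nonzero entries in a row. For $\Cov(\xi)$ this is at most $N$.

Fix $(j,k)$ and suppose that $\Cov(\xi_j\xi_k,\xi_l\xi_m)\ne0$. One of $l$ and $m$, say $l$, must be a neighbor of $j$ or $k$. Then $m$ must be a neighbor of $j$, $k$ or $l$, since otherwise $\E(\xi_j\xi_k\xi_l\xi_m)=\E(\xi_l\xi_m)=0$. This leaves at most $2\cdot2N\cdot3N$ pairs $(l,m)$. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

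The columns of $R=\Pi(M+\Xi)$ span $\mathcal R$, so we may take $w=Rt$ with $\|t\|_2=1$.

Each entry of $\Pi\Xi$ has the form $u\T\xi$, where $\|u\|_2\le C$ and $\xi$ is a column of $\Xi$. Lemma~\ref{lem:quad}, with $B=u\T$ and $B=uu\T$, bounds its fourth moment. Together with \eqref{eq:trend}, this gives $\sup_t\|Rt\|_4^4\le C\|R\|_4^4=O_p(n^{7/6})$.

For the denominator, fix $t$ and put $g=Mt$, $\xi=\Xi t$ and $B=\Pi\T W\Pi=W\Pi$. Then
\[
t\T R\T WRt=g\T Bg+2g\T B\xi+\xi\T B\xi .
\]
Since $B$ is positive semidefinite, the mean is at least $\operatorname{tr}(B)/C\ge\{n-\operatorname{rank}(Z)\}/C$, uniformly in $t$. By Lemma~\ref{lem:quad}, the variance is at most
\[
C(\|Bg\|_2^2+\|B\|_F^2)\le C(n^{1/2}\|\Pi M\|_4^2+n)=o(n^2).
\]
By polarization, the fixed-size matrix $R\T WR$ differs from its mean by $o_p(n)$. Hence $\inf_t\|Rt\|_2^2\ge n/C$ with probability tending to one, and \eqref{eq:spread} follows. \qed

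\subsection{Proof of Proposition~\ref{prop:student}}\label{app:student}

Put $a=w/\sigma$, so that $\|a\|_2\le C$. By \eqref{eq:spread} and the bandwidth condition,
\[
\eta=n^{1/3}b_n\|a\|_4^2=O_p(b_nn^{-1/12})=o_p(1).
\]
Take $n$ so large that $b_n\ge\max(\rho,1)$. Until the last paragraph, all expectations are conditional on $\mathcal D$. Define symmetric matrices by
\[
A_{jk}=a_ja_k(1-\Delta_{jk}/b_n)_+,\qquad A^0_{jk}=a_ja_k1\{\Delta_{jk}\le\rho\}.
\]
Both vanish where $\Delta_{jk}>b_n$. The inequality $2a_j^2a_k^2\le a_j^4+a_k^4$ and \eqref{eq:count} give
\begin{equation}\label{eq:frob}
\|A\|_F+\|A^0\|_F\le Cb_n\|a\|_4^2=Cn^{-1/3}\eta .
\end{equation}
The mean of $\epsilon\T A^0\epsilon$ is $\Var(a\T\epsilon)=1$. The mean of $\epsilon\T A\epsilon$ differs from this by at most $C(\rho/b_n)\sum_{\Delta_{jk}\le\rho}|a_ja_k|\le C/b_n$. Lemma~\ref{lem:quad} now yields
\begin{equation}\label{eq:forms}
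\E|\epsilon\T A^0\epsilon-1|\le C\eta,\qquad \E|\epsilon\T A\epsilon-1|\le C(\eta+1/b_n).
\end{equation}

\emph{Normal limit.} This step is the argument of Tikhomirov and Bolthausen. Let $S=a\T\epsilon$, $\varphi(t)=\E e^{itS}$ and $U_j=\sum_{k:\Delta_{jk}\le\rho}a_k\epsilon_k$. Since $\epsilon_j$ is centered and independent of $S-U_j$,
\[
\varphi'(t)=i\sum_j\E\big\{a_j\epsilon_j(1-e^{-itU_j})e^{itS}\big\}.
\]
Use $|1-e^{-iy}-iy|\le y^2$ and $\sum_ja_j\epsilon_jU_j=\epsilon\T A^0\epsilon$ to obtain
\[
|\varphi'(t)+t\varphi(t)|\le|t|\,\E|\epsilon\T A^0\epsilon-1|+t^2\sum_j\E(|a_j\epsilon_j|U_j^2).
\]
Neighborhoods have bounded size and $3|a_ja_ka_l|\le|a_j|^3+|a_k|^3+|a_l|^3$, so the last sum is at most $C\sum_j|a_j|^3\le C\|a\|_2\|a\|_4^2\le C\eta$. Integrating the derivative of $e^{t^2/2}\varphi(t)$ and using \eqref{eq:forms} gives
\begin{equation}\label{eq:cf}
|\varphi(t)-e^{-t^2/2}|\le C(t^2+|t|^3)\eta .
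\end{equation}

\emph{Variance estimator.} We have $\hat v(w)/\sigma^2=\hat e\T A\hat e$ and $\hat e=\delta+(I-G)\epsilon$, where $\delta=(I-G)\mu=W(I-P_{\mathcal A_n})f$. To bound $\delta$ we use the simplest form of the power function argument for kernel interpolation \citep{Wendland2005}. Let $g$ be $f$ minus its orthogonal projection in $\mathcal H$ onto the span of the functions $\kappa(\cdot,t_l)$. Then $g$ vanishes at the knots and $\|g\|_{\mathcal H}\le\|f\|_{\mathcal H}$. If $t_l$ is the knot nearest to $s_j$,
\[
|g(s_j)|=|\langle g,\kappa(\cdot,s_j)-\kappa(\cdot,t_l)\rangle_{\mathcal H}|\le C\{2-2\kappa(s_j,t_l)\}^{1/2}\le C\|s_j-t_l\|_2\le Cn^{-1/3}.
\]
The vector $f-g$ lies in the span of $F_{\mathrm{aux}}$, so $\|\delta\|_2^2\le C\sum_jg(s_j)^2\le Cn^{1/3}$. Now expand
\[
\hat e\T A\hat e-\epsilon\T A\epsilon=\delta\T A\delta+2\delta\T A(I-G)\epsilon-(G\epsilon)\T A(2I-G)\epsilon .
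\]
Apply the Cauchy--Schwarz inequality and the first bound of Lemma~\ref{lem:quad}, splitting the last term into the factors $G\epsilon$ and $A(2I-G)\epsilon$. With \eqref{eq:frob} and $\|G\|_F\le Cn^{1/3}$, this gives
\begin{equation}\label{eq:resid}
\E|\hat e\T A\hat e-\epsilon\T A\epsilon|\le C\|A\|_F\big(\|\delta\|_2^2+\|\delta\|_2+\|G\|_F\big)\le C\eta .
\end{equation}

Finally we average over the design, recalling that $\eta\to_p0$. By \eqref{eq:cf} and bounded convergence, the unconditional characteristic function of $S$ tends to $e^{-t^2/2}$, so $S\Rightarrow\mathcal N(0,1)$. By \eqref{eq:forms}, \eqref{eq:resid} and the conditional Markov inequality, $\hat e\T A\hat e\to_p1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $s=1$ if $d_0\ge0$ and $s=-1$ otherwise, so that $\Theta_\Gamma=[w_{-s}\T\mu,\ w_s\T\mu]$. The vectors $w_{\pm s}$ are functions of the design and lie in $\mathcal R$. They are nonzero because $c\T Wx=c_a\T Wx=1$ gives $w_{\pm s}\T Wx=1$. If $\Theta_\Gamma\not\subseteq C_n(\Gamma;z)$, then $\hat\Omega_n$ is positive definite and, by \eqref{eq:ci},
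\[
w_s\T\epsilon<-z\,\hat v(w_s)^{1/2}\qquad\text{or}\qquad w_{-s}\T\epsilon>z\,\hat v(w_{-s})^{1/2}.
\]
By Lemma~\ref{lem:weights}, Proposition~\ref{prop:student} and Slutsky's lemma, each event has probability tending to $\Phi(-z)$. This proves the first claim. The second follows because $\beta\in\Theta_\Gamma$ under Assumption~\ref{ass:bias}, and
\[
2\Phi(-z_*)=\sqrt{2/\pi}\int_0^\infty e^{-(z_*+y)^2/2}\,dy<e^{-z_*^2/2}=\alpha .\tag*{\qedsymbol}
\]

\begin{thebibliography}{99}

\bibitem[Bei(2023)]{Bei2023}
\textsc{Bei, X.} (2023).
Inference on union bounds with applications to DiD, RDD, bunching, and structural counterfactuals.
Working paper, Duke University.

\bibitem[Berger(1982)]{Berger1982}
\textsc{Berger, R.~L.} (1982).
Multiparameter hypothesis testing and acceptance sampling.
\textit{Technometrics} \textbf{24}, 295--300.

\bibitem[Best et~al.(2000)]{Best2000}
\textsc{Best, N.~G., Ickstadt, K. \& Wolpert, R.~L.} (2000).
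Spatial Poisson regression for health and exposure data measured at disparate resolutions.
\textit{J. Am. Statist. Assoc.} \textbf{95}, 1076--1088.

\bibitem[Bolthausen(1982)]{Bolthausen1982}
\textsc{Bolthausen, E.} (1982).
On the central limit theorem for stationary mixing random fields.
\textit{Ann. Probab.} \textbf{10}, 1047--1050.

\bibitem[Cattaneo et~al.(2018)]{Cattaneo2018}
\textsc{Cattaneo, M.~D., Jansson, M. \& Newey, W.~K.} (2018).
Inference in linear regression models with many covariates and heteroscedasticity.
\textit{J. Am. Statist. Assoc.} \textbf{113}, 1350--1361.

\bibitem[Conley(1999)]{Conley1999}
\textsc{Conley, T.~G.} (1999).
GMM estimation with cross sectional dependence.
\textit{J. Economet.} \textbf{92}, 1--45.

\bibitem[Conley et~al.(2012)]{Conley2012}
\textsc{Conley, T.~G., Hansen, C.~B. \& Rossi, P.~E.} (2012).
Plausibly exogenous.
\textit{Rev. Econ. Statist.} \textbf{94}, 260--272.

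\bibitem[Pan(2026)]{Pan2026}
\textsc{Pan, S.} (2026).
Identifiability and partial identification under spatial confounding in additive risk models.
arXiv:2611.16994.

\bibitem[Rambachan \& Roth(2023)]{Rambachan2023}
\textsc{Rambachan, A. \& Roth, J.} (2023).
A more credible approach to parallel trends.
\textit{Rev. Econ. Stud.} \textbf{90}, 2555--2591.

\bibitem[Schoenberg(1937)]{Schoenberg1937}
\textsc{Schoenberg, I.~J.} (1937).
On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space.
\textit{Ann. Math.} \textbf{38}, 787--793.

\bibitem[Stein(1972)]{Stein1972}
\textsc{Stein, C.} (1972).
A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
\textit{Proc. 6th Berkeley Symp. Math. Statist. Probab.} \textbf{2}, 583--602.

\bibitem[Tikhomirov(1980)]{Tikhomirov1980}
\textsc{Tikhomirov, A.~N.} (1980).
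On the rate of convergence in the central limit theorem for weakly dependent random variables.
\textit{Teor. Veroyatnost. i Primenen.} \textbf{25}, 800--818.

\bibitem[Wendland(2005)]{Wendland2005}
\textsc{Wendland, H.} (2005).
\textit{Scattered Data Approximation}.
Cambridge: Cambridge University Press.

\bibitem[Whittle(1960)]{Whittle1960}
\textsc{Whittle, P.} (1960).
Bounds for the moments of linear and quadratic forms in independent variables.
\textit{Theory Probab. Appl.} \textbf{5}, 302--305.

\end{thebibliography}
\end{document}
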